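# The Rate–Precision Tradeoff in Quantized Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A worker with first-order access to a smooth, strongly convex function reports to a server at $R$ bits per dimension per iteration. Lin, Kostina and Hassibi showed that, at low rates, every transmitted bit can buy a full bit of accuracy regardless of the condition number $\kappa$. Their worker computes gradients at points that differ from the server's iterate by an unquantized shift.

We determine what is achievable when that shift has $M$ bits per dimension. In high dimension, the optimal contraction factor $\sigma$ among all deterministic algorithms satisfies, up to universal constants,
$$
\log\frac1\sigma\;\asymp\;\min\Big\{R,\ \frac{2^MR}{\sqrt\kappa},\ \frac{2^{M/2}R^{3/4}}{\sqrt\kappa},\ \frac1{\sqrt\kappa}\Big\}.
$$
The converse allows arbitrary quantizers, number formats and error compensation. It shows that methods without a shift, including classical error feedback, lose a factor of order $\sqrt\kappa$ at low rates. It also shows that acceleration costs precision. At the minimal order of communication, matching the speed of gradient descent takes $\frac12\log\kappa$ bits of precision, whereas matching Nesterov's method takes $\frac34\log\kappa$ bits. At sufficiently low rates, the same law holds when $M$ bounds the worker's entire memory.

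**Index Terms:** quantized gradient descent, differential quantization, error feedback, low-precision optimization, acceleration, oracle complexity.

## I. Introduction

### A. Motivation and related work

Quantized gradient methods usually compute the gradient at a point known to the server. This is true of naive quantization and of the error feedback schemes in [2]–[4], for which tight algorithm-specific analyses are now available [5].

Lin, Kostina and Hassibi [1] depart from this convention. In their differentially quantized gradient descent (DQ-GD), the worker adds the last quantization error to the server's iterate before computing the gradient. In high dimension, DQ-GD has contraction factor $\max\{\frac{\kappa-1}{\kappa+1},2^{-R}\}$. The authors attribute this performance to the shifted gradient-compute point. Their converse does not distinguish shifted from unshifted methods, however, and they leave the power of classical error feedback open. The shift is also a real vector, so the cost of representing it is not counted.

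Existing converses do not determine what the shift is worth. The unconditional communication bounds in [6], [7] do not grow with $\kappa$. The bounds in [8] do, but concern linear-span algorithms with adversarially chosen compressors. The bounds in [9] concern stochastic gradients quantized without error compensation.

On the precision side, the closest algorithm is the bit centering method of De Sa et al. [10]. It computes gradients at low-precision offsets from a full-precision center and converges linearly with $\log\kappa+\frac12\log n+O(1)$ bits per coordinate in dimension $n$. No converse is given there.

Devolder, Glineur and Nesterov [11], [12] show that fast methods must accumulate the errors of an adversarially inexact oracle. Their lower bound does not apply here. Our oracle is exact, and the algorithm chooses its rounding errors, knows them, and may compensate for them. Memory–query tradeoffs such as [13] address a different regime, in which memory is superlinear in the dimension.

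### B. Contributions

Let $\mathcal F_n$ be the class of $L$-smooth, $\mu$-strongly convex functions $f$ on $\mathbb R^n$ whose minimizer $x_f^*$ lies within distance $D$ of a given point $\hat x_0$. Put $\kappa=L/\mu$. Logarithms are binary, $\mathcal B(c,\rho)$ is a closed Euclidean ball, and $\lesssim,\gtrsim,\asymp$ hide universal positive constants.

**Definition 1 (Class $\mathcal A(n,R,M)$).** At iteration $t=0,1,\ldots$, an algorithm of *rate* $R$ and *precision* $M$ proceeds as follows.

1. The past messages determine a codebook $\mathcal C_t\subset\mathbb R^n$ with $|\mathcal C_t|\le2^{nM}$.
2. The worker chooses a query $z_t\in\mathcal C_t$, observes $f(z_t)$ and $\nabla f(z_t)$, and sends one of at most $2^{nR}$ messages. Both choices may depend on everything it has observed.
3. The server forms $\hat x_{t+1}$ from the messages received.

All maps are deterministic and Borel, and are otherwise arbitrary.

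For $M=0$, the server knows every query. Bit centering takes $\mathcal C_t$ to be a scaled and translated grid. DQ-GD corresponds to $M=\infty$.

Using the contraction factor of [1], define the optimal *contraction exponent*
$$
E(n,R,M)=-\log\ \inf_{\mathcal A(n,R,M)}\ \sup_{f\in\mathcal F_n}\ \limsup_{T\to\infty}\|\hat x_T-x_f^*\|^{1/T}.
$$
It is the number of bits of accuracy gained per iteration.

**Theorem 1 (Rate–precision tradeoff).** *Let $\kappa\ge1000$, $R>0$ and $0\le M<\infty$. For all $n\ge n_0(\kappa,R,M)$,*
$$
E(n,R,M)\asymp\Phi\triangleq\min\Big\{R,\ \frac{2^MR}{\sqrt\kappa},\ \frac{2^{M/2}R^{3/4}}{\sqrt\kappa},\ \frac1{\sqrt\kappa}\Big\}. \tag{1}
$$

For example, when $2^M\le\sqrt\kappa$ there are three phases:

| Rate | Order of $E$ |
|---|---|
| $R\le4^{-M}$ | $2^MR/\sqrt\kappa$ |
| $4^{-M}\le R\le2^{-2M/3}$ | $2^{M/2}R^{3/4}/\sqrt\kappa$ |
| $R\ge2^{-2M/3}$ | $1/\sqrt\kappa$ |

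Theorem 1 has three consequences.

*The shift is necessary.* For $M=0$ we obtain $E\asymp\min\{R,1\}/\sqrt\kappa$. At $R\le1/\kappa$, where DQ-GD has exponent $R$ in the high-dimensional limit, every deterministic unshifted method is therefore slower by a factor of order $\sqrt\kappa$.

*Each bit of precision saves a factor $2^{2/3}$ in the critical rate.* The accelerated exponent $E\asymp\kappa^{-1/2}$ is achievable if and only if $R\gtrsim\max\{\kappa^{-1/2},2^{-2M/3}\}$.

*Acceleration costs precision.* For $R\le\kappa^{-1/2}$, the precision needed for $E\asymp R$ is
$$
\tfrac12\log\kappa+\tfrac12\max\{0,\log(\kappa R)\}\pm O(1).
$$
This is $\frac12\log\kappa$ at $R=1/\kappa$ and $\frac34\log\kappa$ at $R=\kappa^{-1/2}$.

Section II presents the algorithm, Section III analyzes it, and Section IV gives the converse. Section V treats workers with finite memory. Complete proofs are in the appendices.

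## II. A Low-Precision Differentially Quantized Algorithm

For achievability we normalize $L=1$ and assume $R\le1$, since larger rates do not change $\Phi$. Fix $\varepsilon=10^{-4}$.

The algorithm works in rounds. In each round the worker explores a ball around a point known to the server, then summarizes its findings in $O(n)$ bits.

### A. The worker's local model

**Definition 2.** A *local model of gain $\lambda$* on $\mathcal B(c,\rho)$ is a pair $(x',\ell)$. Here $x'\in\mathcal B(c,\rho)$, the affine function $\ell$ is a convex combination of tangent planes of $f$ at points of $\mathcal B(c,2\rho)$, and
$$
f(x')\le\ell(y)+\frac{\|y-c\|^2}{2\lambda}+\frac{\varepsilon\rho^2}{\lambda}\qquad\text{for all }y\in\mathcal B(c,\rho). \tag{2}
$$

In particular, $\ell\le f$. A local model plays the role of a gradient step with stepsize $\lambda$.

Algorithm 1 constructs one. It is the intermediate gradient method of [12] with rounded queries, and its parameters are an integer $m\ge1$ and a number $\bar\alpha\in[\frac12,\frac{m+1}4]$.

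**Algorithm 1 (Local model).** Set $w=\rho\sqrt{\varepsilon/(2m)}/\bar\alpha$. Use as codebook a $w$-net of $\mathcal B(c,\rho)$, contained in that ball, with at most $(3\rho/w)^n$ points. Initialize $p_0=\bar p_0=c$ and $\Lambda_0=0$. For $i=1,\ldots,m$:

1. Set $\alpha_i=\min\{\frac{i+1}4,\bar\alpha\}$, $\Lambda_i=\Lambda_{i-1}+\alpha_i$ and $\tau_i=1/(2\alpha_i)$.
2. Query a codeword $z_i$ nearest to $y_i=(1-\tau_i)\bar p_{i-1}+\tau_ip_{i-1}$. Let $\ell_i$ be the tangent plane at $z_i$.
3. Let $p_i$ minimize $\psi_i(y)=\frac12\|y-c\|^2+\sum_{s\le i}\alpha_s\ell_s(y)$ over $\mathcal B(c,\rho)$.
4. Set $\bar p_i=(\Lambda_{i-1}\bar p_{i-1}+\alpha_ip_i)/\Lambda_i$.

Return $x'=\bar p_m$ and $\ell=\Lambda_m^{-1}\sum_i\alpha_i\ell_i$.

### B. Differential quantization of local models

The outer loop is an accelerated proximal method [14] with the momentum damping of Carmon et al. [15]. Damping keeps each quantizer input inside its dynamic range. Error compensation, as in [1], keeps quantization errors from accumulating in the momentum.

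Given the gain $\lambda$, put
$$
\bar\kappa=\max\{\kappa,\lambda\},\qquad\beta=\sqrt{\lambda/\bar\kappa},\qquad\eta=\sqrt{\lambda\bar\kappa/2}.
$$
Start with $\hat x=\hat x_0$ and $r=\sqrt{\bar\kappa}D$. Repeat the following epoch, halving $r$ after each one. The server's estimate is always its current $\hat x$.

**Algorithm 2 (One epoch).** Initialize $A=\bar\kappa$, $\hat v=\hat x$, $e=0$ and $\rho=\beta^{3/2}r$. While $A<24\bar\kappa$, perform a round:

1. **Both:** set $c=(A\hat x+\eta\hat v)/(A+\eta)$.
2. **Worker:** construct a local model $(x',\ell)$ on $\mathcal B(c,\rho)$. Choose $\theta\in\{1,\frac12,\frac14,\ldots\}$ such that $d=\theta\lambda\nabla\ell$ satisfies
$$
\|d\|\le\rho,\qquad\text{and}\qquad\|d\|\ge\rho/4\ \text{ if }\theta<1. \tag{3}
$$
3. **Worker:** set $u=d-e$. Send $\theta$ and quantized vectors $\hat x',q$ with $\|\hat x'-x'\|\le\varepsilon\rho$ and $\|q-u\|\le\varepsilon\rho$. Set $e\leftarrow q-u$.
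4. **Server:** update
$$
\hat x\leftarrow\frac{(1-\theta)A\hat x+\theta(A+\eta)\hat x'}{A+\theta\eta},\qquad\hat v\leftarrow\hat v-\frac\eta\lambda q,\qquad A\leftarrow A+\theta\eta.
$$

## III. Convergence Rate of the Algorithm

**Theorem 2 (Achievability).** *In the setting of Theorem 1, Algorithms 1 and 2 with suitable $m,\bar\alpha$ give $E(n,R,M)\gtrsim\Phi$.*

*Proof sketch.* Algorithm 1 has gain $\lambda\asymp m\bar\alpha$ and needs precision $\log(\bar\alpha\sqrt m)+O(1)$. Sending a summary takes $O(1/R)$ iterations, so the worker can afford $m\le1/R$ queries per round. Optimizing the parameters gives
$$
\lambda\gtrsim\min\{4^M,\ 2^MR^{-1/2},\ R^{-2}\}. \tag{4}
$$
An epoch has $O(1/\beta)$ rounds. Hence $E\gtrsim R\beta\gtrsim\Phi$. See Appendix A. ∎

The three terms in (4) correspond to a worker running plain, partially accelerated and fully accelerated gradient descent.

## IV. Converse

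**Theorem 3 (Converse).** *In the setting of Theorem 1, $E(n,R,M)\lesssim\Phi$.*

*Proof sketch.* The hard function is a smoothed maximum of pieces that reveal orthonormal directions $v_1,v_2,\ldots$ in order, as in the resisting oracles of [16]–[18]. We add quadratic penalties on the directions introduced by the algorithm's own rounding. Related barriers, called walls, are used in lower bounds for parallel optimization [19]. The new feature is that our penalties weaken as a power of the age of the rounding error.

A query can then expose a piece ahead of schedule only if it is accurately aligned with the recent $v_j$ at all time scales. On the other hand, the server learns only $O(n)$ bits in $1/R$ iterations. Each query therefore belongs to a list of $2^{n(M+O(1))}$ points that was fixed before those directions were drawn. A volume argument shows that no point on the list is so well aligned.

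This gives a finite-horizon bound. Nesting such functions at separated scales gives one function, in fixed dimension, that is hard for all time. See Appendix B. ∎

Theorems 2 and 3 together prove Theorem 1.

## V. Workers with Finite Memory

Definition 1 limits the precision of the queries but allows unlimited storage. Suppose instead that the worker retains only $nM$ bits between iterations. It may still read the past messages, which the server stores.

Its query is a function of its state and those messages. Its message and next state may also depend on the current oracle answer. Such an algorithm belongs to $\mathcal A(n,R,M)$. Write $E_{\rm mem}$ for the optimal exponent in this subclass, so that $E_{\rm mem}\lesssim\Phi$ at every rate.

**Theorem 4 (Memory–communication tradeoff).** *There is a universal constant $M_0$ such that, for $\kappa\ge1000$, $M\ge M_0$, $0<R\le R_0(\kappa,M)$ and all sufficiently large $n$,*
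$$
\frac R{E_{\rm mem}(n,R,M)}\asymp1+\frac{\sqrt\kappa}{2^M}.
$$

*Proof sketch.* Theorem 3 gives the converse. For achievability, the worker builds its local model by rounded gradient descent, averaged over a short dither sequence. It never stores the error $e$, but recomputes it one block of coordinates at a time. See Appendix C. ∎

The ratio $R/E_{\rm mem}$ counts transmitted bits per dimension per bit of accuracy. Up to constants, each additional bit of memory per dimension halves it, until $M$ reaches $\frac12\log\kappa$. The recomputation is expensive, so our $R_0$ is very small.

## VI. Conclusion

Theorem 1 determines, up to universal constants, how convergence depends jointly on the communication rate, the precision of the gradient-compute point and the condition number. It interpolates between classical error feedback and differential quantization.

Three questions remain open. We do not identify the constants in (1). We do not determine $E_{\rm mem}$ at higher rates, where storing momentum may cost additional bits. Finally, the converse adapts the function to the algorithm's queries. It covers deterministic algorithms, the setting of [1], and makes no claim about randomized ones.

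## Appendix A: Proof of Theorem 2

**Lemma 1 (Gain of Algorithm 1).** *For $R\le1$ and $M\ge0$, a local model whose gain satisfies (4) can be constructed with at most $1/R$ queries at precision $M$.*

*Proof.* We have $2\alpha_i^2\le\Lambda_i$. Equality holds for $i=1$, and afterwards $2\alpha_i^2-2\alpha_{i-1}^2\le\alpha_i$.

Put $y_i'=y_i+\tau_i(p_i-p_{i-1})$. Smoothness, $\|y_i-z_i\|\le w$ and $\ell_i\le f$ give
$$
f(y_i')\le(1-\tau_i)f(\bar p_{i-1})+\tau_i\ell_i(p_i)+\tau_i^2\|p_i-p_{i-1}\|^2+w^2.
$$
Since $\Lambda_i\bar p_i=(\Lambda_i-2\alpha_i^2)\bar p_{i-1}+2\alpha_i^2y_i'$, convexity yields
$$
\begin{aligned}
\Lambda_if(\bar p_i)-\Lambda_{i-1}f(\bar p_{i-1})
&\le\alpha_i\ell_i(p_i)+\tfrac12\|p_i-p_{i-1}\|^2+2\alpha_i^2w^2\\
&\le\psi_i(p_i)-\psi_{i-1}(p_{i-1})+2\alpha_i^2w^2.
\end{aligned}
$$
The second inequality holds because $p_{i-1}$ minimizes the $1$-strongly convex function $\psi_{i-1}$ on the ball. Summing and using $2m\bar\alpha^2w^2=\varepsilon\rho^2$ proves (2) with
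$$
\lambda=\Lambda_m\ge\bar\alpha\sum_{i=1}^m\frac{i+1}{m+1}\ge\frac{m\bar\alpha}2.
$$

Let $S=2^{M-9}$. If $S\ge1$, choose
$$
m=\lfloor\min\{1/R,S^2\}\rfloor,\qquad\bar\alpha=\min\{(m+1)/4,\ S/\sqrt m\}.
$$
Then $3\rho/w\le425\,\bar\alpha\sqrt m\le2^M$, so the codebook is admissible. Also $\lambda\ge\min\{m^2/8,S\sqrt m/2\}$, which implies (4).

If $S<1$, choose $m=1$ and $\bar\alpha=\frac12$. Since $y_1=c$, the codebook $\{c\}$ suffices. The gain $\frac12$ satisfies (4). ∎

**Lemma 2 (One epoch).** *Suppose that at the start of an epoch there is a point $x$ with*
$$
f(x)-f(x_f^*)\le\frac{r^2}{2\bar\kappa},\qquad\|\hat x-x\|\le4\varepsilon\rho. \tag{5}
$$
*Then the epoch has at most $234/\beta$ rounds, and (5) holds at the start of the next epoch. Throughout, $\hat x$ and $c$ lie within $3r$ of $x_f^*$.*

*Proof.* Start an unquantized trajectory at $x$ and $v=\hat v$. Update it by Step 4 with $x',d$ in place of $\hat x',q$. By induction,
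$$
\hat v=v-\frac\eta\lambda e,\qquad\|e\|\le\varepsilon\rho.
$$
The difference $\hat x-x$ is a convex combination of its initial value, with weight at most $\bar\kappa/A$, and errors of norm at most $\varepsilon\rho$. Its norm is thus at most $4\varepsilon\rho$ throughout and at most $2\varepsilon\rho$ at the end. It follows that $\bar c=(Ax+\eta v)/(A+\eta)$ satisfies $\|c-\bar c\|\le5\varepsilon\rho$.

Take $y=c-d$ in (2) and multiply by $\theta\le1$. Since $\theta\nabla\ell=d/\lambda$,
$$
\theta f(x')\le\theta\ell(\bar c)+\frac{6\varepsilon\rho^2-\|d\|^2/2}{\lambda}. \tag{6}
$$

Define the potential $P=A(f(x)-f(x_f^*))+\frac12\|v-x_f^*\|^2$, and mark updated quantities by $+$. We have
$$
\begin{aligned}
A^+f(x^+)&\le(1-\theta)Af(x)+\theta(A+\eta)f(x'),\\
(A+\eta)\ell(\bar c)&\le Af(x)+\eta f(x_f^*)+\eta\langle\nabla\ell,v-x_f^*\rangle,\\
\tfrac12\|v^+-x_f^*\|^2&=\tfrac12\|v-x_f^*\|^2-\theta\eta\langle\nabla\ell,v-x_f^*\rangle+\frac{\bar\kappa}{4\lambda}\|d\|^2.
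\end{aligned}
$$
Combining these with (6) and $\bar\kappa\le A+\eta$ gives
$$
P^+\le P+\frac{A+\eta}\lambda\Big(6\varepsilon\rho^2-\frac{\|d\|^2}4\Big). \tag{7}
$$

Note that $A+\eta\le25\bar\kappa$ and $\bar\kappa\rho^2/\lambda=\beta r^2$. Initially $P\le1.01r^2$, by (5) and strong convexity.

There are at most $34/\beta$ rounds with $\theta=1$, because each increases $A$ by $\eta$. By (7), each raises $P$ by at most $150\varepsilon\beta r^2$. By (3) and (7), every other round lowers $P$ by at least $\beta r^2/100$. Hence $0\le P\le2r^2$ throughout, and at most $200/\beta$ rounds have $\theta<1$.

The bound on $P$ places $x$ and $v$ within $2r$ of $x_f^*$, which proves the distance claims. At the end, $f(x)-f(x_f^*)\le r^2/(12\bar\kappa)$. Thus (5) holds with $r$ and $\rho$ halved. ∎

Condition (5) holds initially with $x=\hat x_0$. The vectors $x'-c$ and $u$ have norm at most $2\rho$, so $\varepsilon\rho$-nets encode them in $O(n)$ bits.

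Lemma 2 gives $\|\nabla\ell\|\le5r$. By (3), $\theta$ therefore ranges over a finite set independent of $n$. For large $n$, a round takes $O(1/R)$ iterations including transmission.

The error bound $3r$ halves every $O(1/(R\beta))$ iterations. Hence $E\gtrsim R\min\{1,\sqrt{\lambda/\kappa}\}$, and (4) completes the proof. ∎

## Appendix B: Proof of Theorem 3

Notation in this appendix is independent of Sections II and III.

First, $E\le R$. Take $f(x)=\frac\mu2\|x-x^*\|^2$ with $x^*$ uniform in $\mathcal B(\hat x_0,D)$. Since $\hat x_T$ has at most $2^{nRT}$ possible values, for every $s>0$
$$
\Pr\big[\|\hat x_T-x^*\|\le D2^{-(R+s)T}\big]\le2^{-nsT}.
$$
The Borel–Cantelli lemma gives $E\le R+s$. The other three terms of (1) come from a single construction.

### A. The hard function

Put $h=(\kappa/4-1)^{-1}\le5/\kappa$. Fix integers $m,N\ge1$ and a number $\vartheta>0$ such that
$$
\gamma\triangleq(h\vartheta)^{-1/2}\ge4m. \tag{8}
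$$
Let the horizon $T$ be a multiple of $N$, and set $J=m+T/N$. Divide the run into stages $1,\ldots,J-1$. The first $m-1$ stages are empty, and each of the others has $N$ iterations.

For $0\le j<J$, let $\mathcal S_j$ be the span of:

- the vectors $v_1,\ldots,v_j$;
- all queries made in stages $1,\ldots,j$;
- the next query, which the answers so far determine.

Include $\hat x_T$ in $\mathcal S_{J-1}$ as well. For $1\le j\le J$, once $\mathcal S_{j-1}$ is known, draw $v_j$ uniformly from the unit sphere of $\mathcal S_{j-1}^\perp$.

Let $U_0$ be the orthogonal projector onto $\mathcal S_0$. For $1\le j<J$, let $U_j$ project onto the orthogonal complement of $\mathcal S_{j-1}+\mathbb Rv_j$ in $\mathcal S_j$. The vectors $v_j$ and the ranges of the $U_j$ are mutually orthogonal.

Put $\xi_j=\gamma^{-1/2}(1-2/\gamma)^{j/2}$ for $j\le J$, and let $\xi_{J+1}=0$, $v_{J+1}=0$. For $1\le j\le J+1$, define
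$$
x^*=\sum_{i\le J}\xi_iv_i,\qquad b_j=\sum_{i<j}\xi_iv_i+\gamma\xi_jv_j,\qquad\omega_a=(1+\max\{a,0\})^{-1/4},
$$
$$
\chi_j(p)=\langle b_j,(1+h)x^*-p\rangle+\frac1{2h}\sum_{i=0}^{J-1}\omega_{j-i}\|U_ip\|^2.
$$
The hard function is
$$
G(x)=\frac{\|x\|^2}2+\min_p\Big\{\max_j\chi_j(p)+\frac{\|x-p\|^2}{2h}\Big\}-\frac{1+h}2\|x^*\|^2. \tag{9}
$$

The middle term is the Moreau envelope of a convex function. It is convex and $1/h$-smooth, and its gradient is $(x-p)/h$, where $p$ is the unique minimizer. Thus $G$ is $1$-strongly convex and $\kappa/4$-smooth.

At $p=(1+h)x^*$, all pieces vanish and $\nabla\chi_{J+1}(p)=-x^*$. This $p$ is therefore the minimizer in (9) for $x=x^*$. It follows that $\nabla G(x^*)=0$ and $G(x^*)=0$. We also have $\|x^*\|\le1$ and
$$
\langle b_j-b_{j+1},x^*\rangle=(\gamma-1)\xi_j^2-\gamma\xi_{j+1}^2\ge\xi_j^2. \tag{10}
$$

**Answering queries.** In stage $t$, answer a query $x$ with the value and gradient of $G_t$, defined by restricting the maximum in (9) to $j\le t$.

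Write $x_i=\langle x,v_i\rangle$ and $p_i=\langle p,v_i\rangle$. The minimizer $p$ is characterized by a probability vector $(\theta_j)_{j\le t}$, supported on the pieces that are maximal at $p$. Since $x\in\mathcal S_t$, the optimality conditions say that $p\in\mathcal S_t$ and, for $i\le t$,
$$
p_i=x_i+h\xi_i\Big(\gamma\theta_i+\sum_{i<j\le t}\theta_j\Big),\qquad U_ip=\frac{U_ix}{1+\sum_j\theta_j\omega_{j-i}}. \tag{11}
$$

Here $U_tx$ is the component of $x$ orthogonal to $\mathcal S_{t-1}+\mathbb Rv_t$. The scalars $\langle b_j,x^*\rangle$ and $\|x^*\|$ are fixed in advance. The answer thus depends only on objects available when the query is made, and the construction is well defined.

### B. Exposing a piece requires alignment

Let $\phi_j(x)$ be the cosine between $v_j$ and the projection of $x$ onto $\mathcal S_{j-1}^\perp$, taken to be zero if that projection vanishes. Set
$$
\Pi_t(x)=\prod_{j=t-m+1}^t\big(1-\phi_j(x)^2\big).
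$$
Call a stage-$t$ query *exposing* if its minimizer $p$ satisfies $\chi_{t+1}(p)>\max_{j\le t}\chi_j(p)$.

By (10) and the monotonicity of $\omega$, the values $\chi_j(p)$ are nonincreasing in $j$ for $j\ge t+1$. For a non-exposing query, the full and restricted maxima therefore agree at $p$. Since the full maximum is never smaller, $p$ also solves (9). The answer given is then the value and gradient of $G$.

**Lemma 3.** *There is a universal constant $C_1$ such that every exposing stage-$t$ query $x$ satisfies the following.*

- *(a) If $N=1$, then $\vartheta<3$.*
- *(b) If $m=1$ and $\vartheta\ge6$, then $\Pi_t(x)\le64/\vartheta$.*
- *(c) If $N=1$, then $\Pi_t(x)\le C_1^2/(\vartheta^2m^3)$.*

*Proof.* For $j\le t$, expand $\chi_j(p)<\chi_{t+1}(p)$ and use (10):
$$
(\gamma-1)\xi_jp_j>\sum_{i=j+1}^t\xi_ip_i+\sum_{i=j}^t\xi_i^2+\frac1{2h}\sum_i(\omega_{j-i}-\omega_{t+1-i})\|U_ip\|^2. \tag{12}
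$$
Backward induction gives $p_j>0$ for all $j\le t$, so the first sum may be dropped.

Index the last $m$ stages by their age $a=t+1-j\in\{1,\ldots,m\}$. With $u=h\gamma\xi_t$, put
$$
\pi_a=p_j/u,\qquad s_a=x_j/u,\qquad\nu_a=\|U_jx\|/u.
$$
By (8), $\xi_t\le\xi_j\le\sqrt2\,\xi_t$ in this range. By (11), $\|U_ip\|\ge\|U_ix\|/2$. Dividing (12) by $u^2/h$ gives
$$
\sqrt2\,\pi_a\ge\vartheta a+\frac18\sum_{b=1}^m(\omega_{b-a}-\omega_b)\nu_b^2. \tag{13}
$$
Equation (11) also gives
$$
\pi_a\ge s_a,\qquad\sum_{a\le m}(\pi_a-s_a)\le\sqrt2\,(1+m/\gamma)\le2. \tag{14}
$$
Finally, with $0/0=0$,
$$
\phi_j(x)^2=\frac{s_a^2}{\sum_{b\le a}(s_b^2+\nu_b^2)}. \tag{15}
$$

*(a)* If $N=1$, then $x\in\mathcal S_{t-1}$, so $s_1=\nu_1=0$. Thus $\vartheta\le\sqrt2\,\pi_1\le2\sqrt2$.

*(b)* Since $\omega_0-\omega_1\ge1/8$, (13) and (14) give $\sqrt2\,s_1\ge\vartheta/2+\nu_1^2/64$. Hence $s_1>0$ and $s_1^2\ge\vartheta\nu_1^2/64$. Now apply (15).

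*(c)* Put $Z_a=1+\sum_{b\le a}(s_b^2+\nu_b^2)$, with $Z_0=1$. By (15),
$$
\Pi_t(x)\le\prod_{a=1}^m\frac{Z_{a-1}+\nu_a^2}{Z_a}\le\frac1{Z_m}\exp\Big(\sum_{a=1}^m\frac{\nu_a^2}{Z_{a-1}}\Big). \tag{16}
$$
By (14), for every $K\le m$,
$$
1+\sum_{a\le K}\pi_a^2\le9+2\sum_{a\le K}s_a^2\le9Z_K. \tag{17}
$$
Together with (13), this gives $Z_m\gtrsim\vartheta^2m^3$. It remains to bound the sum in (16) by a universal constant.

Its first term vanishes because $\nu_1=0$. For a power of two $K<m$, let $V_K$ be the sum of $\nu_b^2$ over $K<b\le\min\{2K,m\}$. For $a\le K<b\le2K$, the mean value theorem gives
$$
\omega_{b-a}-\omega_b\ge\tfrac a4(1+2K)^{-5/4}.
$$
Hence (13) yields $\pi_a\gtrsim aK^{-5/4}V_K$ for all $a\le K$. By (17),
$$
Z_K\gtrsim1+K^{1/2}V_K^2\ge2K^{1/4}V_K.
$$
This dyadic block thus contributes at most $V_K/Z_K\lesssim K^{-1/4}$. These bounds are summable over $K=1,2,4,\ldots$ ∎

### C. A codebook cannot be aligned

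**Lemma 4.** *Let $M'=M+mNR$. For all $n$ above a threshold independent of the algorithm, with positive probability every query $x$ in every stage $t$ satisfies $\Pi_t(x)>4^{-(M'+1)}$.*

*Proof.* Condition on the history just before $v_{t-m+1}$ is drawn. Fewer than $mN$ further messages precede any query in stage $t$. All such queries therefore lie in a set of at most $N2^{nM'}$ points determined by this history. Fix a point $x$ in that set.

Each $\mathcal S_{j-1}^\perp$ has dimension at least $d=n-J-T-2$. A coordinate of a uniform unit vector in dimension $k\ge3$ has density at most $\sqrt k\,(1-y^2)^{(k-3)/2}$ on $[-1,1]$. Consequently,
$$
\mathbb E\big[(1-\phi_j(x)^2)^{-(d-3)/2}\ \big|\ \text{history before }v_j\big]\le2\sqrt n.
$$
Iterating gives $\mathbb E\,\Pi_t(x)^{-(d-3)/2}\le(2\sqrt n)^m$.

By Markov's inequality and a union bound over points and stages, the failure probability is at most
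$$
T(2\sqrt n)^m\,2^{nM'-(d-3)(M'+1)}.
$$
This tends to zero as $n\to\infty$. ∎

We use the following three settings, the last two only for $R\le1$.

| Setting | $m$ | $N$ | $\vartheta$ | Order of $1/(\gamma N)$ |
|---|---|---|---|---|
| (a) | $1$ | $1$ | $3$ | $1/\sqrt\kappa$ |
| (b) | $1$ | $\lceil1/R\rceil$ | $4^{M+6}$ | $2^MR/\sqrt\kappa$ |
| (c) | $\lceil1/R\rceil$ | $1$ | $C_12^{M+3}m^{-3/2}$ | $2^{M/2}R^{3/4}/\sqrt\kappa$ |

In (b) and (c) we have $mNR\le2$. In each setting where (8) holds, Lemmas 3 and 4 therefore give a realization with no exposing query. The simulated run is then the algorithm's actual run on $G$.

All queries and $\hat x_T$ are orthogonal to $v_J$, so their distance from $x^*$ is at least $\xi_J$. Using $1-y\ge2^{-2y}$ on $[0,\frac12]$ and (8), we obtain the following.

**Lemma 5 (Finite horizon).** *Fix one of the settings above satisfying (8), and let $T$ be a multiple of $N$. For all large $n$ and every algorithm in $\mathcal A(n,R,M)$, there is a $1$-strongly convex, $\kappa/4$-smooth $G$ with $\min G=0$ and $\|x_G^*\|\le1$ such that $z_0,\ldots,z_{T-1}$ and $\hat x_T$ are all at distance at least*
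$$
\delta=(2\gamma)^{-1/2}\,2^{-2T/(\gamma N)}
$$
*from $x_G^*$.*

### D. From a finite horizon to the contraction factor

**Lemma 6.** *In each setting satisfying (8), $E(n,R,M)\le3/(\gamma N)$ for all large $n$.*

*Proof.* Scale so that $\mu=\frac12$ and $L=\kappa/2$. Fix $T$, a dimension allowed by Lemma 5, and an algorithm. We construct $L$-smooth, $\mu$-strongly convex functions $F_k$, with minimizers $a_k$ and radii $\rho_k$, such that:

- $\min F_k=0$;
- $F_k$ is $1$-strongly convex and $\kappa/4$-smooth on $\mathcal B(a_k,\rho_k)$;
- for $k\ge1$, the first $kT$ queries on $F_k$ and the estimate $\hat x_{kT}$ are at distance at least $\rho_k$ from $a_k$.

Start with $F_0(x)=\frac12\|x-\hat x_0\|^2$ and $\rho_0=D$.

For the inductive step, translate $a_k$ to the origin. Fix a smooth $\zeta_0:\mathbb R\to[0,1]$ that is zero on $(-\infty,\frac13]$ and one on $[\frac23,\infty)$. For $K\ge1$ to be chosen, put
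$$
\zeta(x)=\zeta_0\Big(\frac1K\ln\frac{\rho_k}{\|x\|}\Big),\qquad\zeta(0)=1,\qquad r=\frac{e^{-K}\rho_k}4.
$$
We take $F_{k+1}=\zeta G+(1-\zeta)F_k$ for a suitable $G$.

This does not change the first $kT$ answers. Each later answer can be computed from the value and gradient of $G$ at the same point. The continuation of the algorithm is therefore an algorithm in $\mathcal A(n,R,M)$ with oracle $G$.

Apply Lemma 5 to this continuation, after the rescaling $G\mapsto r^2G(\cdot/r)$. We obtain $G$ with $\|x_G^*\|\le r$ such that the next $T$ queries and $\hat x_{(k+1)T}$ stay at distance at least $\delta r$ from $x_G^*$.

On the annulus $4r\le\|x\|\le\rho_k$, we have
$$
|G-F_k|\le\kappa\|x\|^2,\qquad\|\nabla G-\nabla F_k\|\le\kappa\|x\|,
$$
$$
\|\nabla\zeta\|\lesssim\frac1{K\|x\|},\qquad\|\nabla^2\zeta\|\lesssim\frac1{K\|x\|^2}.
$$
Off this annulus the derivatives of $\zeta$ vanish. By the product rule, almost everywhere,
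$$
\big\|\nabla^2F_{k+1}-\zeta\nabla^2G-(1-\zeta)\nabla^2F_k\big\|\lesssim\kappa/K.
$$
Choose $K$ to be a large enough universal multiple of $\kappa$ that this error is at most $\frac12$.

Inside $\mathcal B(0,\rho_k)$, the Hessian of $F_{k+1}$ then lies between $\frac12I$ and $\frac\kappa2I$ almost everywhere. Outside, $F_{k+1}=F_k$. Since its gradient is locally Lipschitz, $F_{k+1}$ is $L$-smooth and $\mu$-strongly convex.

Moreover, $F_{k+1}=G$ on $\mathcal B(0,4r)$. The induction continues with $a_{k+1}=x_G^*$ and $\rho_{k+1}=\delta r$.

We have $\mathcal B(a_{k+1},\rho_{k+1})\subset\mathcal B(a_k,e^{-K}\rho_k/2)$, so these balls shrink to a point $a_\infty$. Away from $a_\infty$ the sequence $F_k(x)$ is eventually constant, and $F_k(a_\infty)\to0$.

The pointwise limit $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $a_\infty$. Thus $f\in\mathcal F_n$. It agrees with $F_k$ near the first $kT$ queries, so on $f$
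$$
\|\hat x_{kT}-a_\infty\|\ge\frac{\rho_k}2=\frac D2\Big(\frac{\delta e^{-K}}4\Big)^k.
$$
It follows that
$$
E\le\frac2{\gamma N}+\frac{\log(4e^K\sqrt{2\gamma})}T.
$$
Choose $T$ large, and then $n$ large. ∎

Condition (8) holds in setting (a) because $\kappa\ge1000$. If it fails in (b) or (c), then $E\le R\le2/(mN)\le8/(\gamma N)$ directly. Thus $E\lesssim1/(\gamma N)$ in all three settings. For $R>1$, setting (a) alone gives the claim. Together with $E\le R$, this proves Theorem 3. ∎

## Appendix C: Proof of Theorem 4

We return to the notation of Section II and implement Algorithm 2 with $\lambda=m=\lfloor4^{M-M_0}\rfloor$. We use the volume bound
$$
\big|\{y\in\mathbb Z^k:\|y\|\le H\sqrt k\}\big|\le(5(H+1))^k. \tag{18}
$$

### A. A local model that can be replayed

Put $w=\rho\sqrt{\varepsilon/m}$ and $Q=\lceil4\rho/w\rceil$. For a seed $(k_0,\ldots,k_{m-1})\in\{0,\ldots,Q-1\}^m$, start at $z_0=c$. Let $z_i^+$ be the projection of $z_i-\nabla f(z_i)$ onto $\mathcal B(c,\rho)$, and round coordinatewise:
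$$
z_{i+1}=c+\frac w{\sqrt n}\Big\lfloor\frac{\sqrt n}w(z_i^+-c)+\frac{k_i}Q\mathbf 1\Big\rfloor.
$$

The rounding error has norm at most $w$. By Hermite's identity $\sum_{k<Q}\lfloor s+k/Q\rfloor=\lfloor Qs\rfloor$, its average over $k_i$ has norm at most $w/Q$. Write $\mathbb E$ for the average over all seeds. For $y\in\mathcal B(c,\rho)$ we get
$$
\mathbb E\|z_{i+1}-y\|^2\le\mathbb E\|z_i^+-y\|^2+2w^2.
$$

Let $\ell_i$ be the tangent plane at $z_i$. The point $z_i^+$ minimizes $\ell_i+\frac12\|\cdot-z_i\|^2$ on the ball, so
$$
f(z_i^+)\le\ell_i(y)+\tfrac12\|z_i-y\|^2-\tfrac12\|z_i^+-y\|^2.
$$
Averaging and telescoping shows that
$$
x'=\frac1m\sum_{i<m}\mathbb Ez_i^+,\qquad\ell=\frac1m\sum_{i<m}\mathbb E\ell_i
$$
is a local model of gain $m$.

Given $c$, $\rho$ and a seed, the worker can reach any $z_i$ using a single register. By (18), this register needs $n(M-M_0+O(1))$ bits.

### B. Computing the messages

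The error $e$ is the sum of $q-d$ over the earlier rounds of the epoch. The centers, the vectors $q$ and the numbers $\theta$ of those rounds are determined by past messages. Hence each of $x'-c$, $\theta\lambda\nabla\ell$ and $u$ has the form
$$
y_0+\sum_{l=1}^Ny_l.
$$
Here $y_0$ is known from the messages. Each $y_l$ is computable from the last query and answer of one replay. By Lemma 2, $N$ and $\max_{l\ge1}\|y_l\|/\rho$ are bounded in terms of $\kappa$ and $M$ alone.

Such a sum can be computed to accuracy $\varepsilon\rho$ as follows. Split the coordinates into at most $H$ blocks of size at most $\lceil n/H\rceil$. For each block:

1. Replay each term $y_l$, round its entries in the block to the nearest multiple of $\varepsilon\rho/(N\sqrt n)$, and add them to an accumulator.
2. Add the corresponding entries of $y_0$, round to the nearest multiple of $\varepsilon\rho/\sqrt n$, and append the result to an output register.

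Each of the two steps contributes at most $\varepsilon\rho/2$ to the total error.

In grid units, the accumulator has norm at most $\Gamma\sqrt n$ for some $\Gamma=\Gamma(\kappa,M)$. By (18), for $n\ge H$ it has at most $(5(\Gamma\sqrt H+1))^{2n/H}$ states. This is at most $2^n$ for a suitable $H=H(\kappa,M)$. The outputs for $x'-c$ and $u$ have norm at most $3\rho$, so they occupy $O(n)$ bits.

To choose $\theta$, try $1,\frac12,\ldots$ in turn. Compute $\theta\lambda\nabla\ell$ as above, and abandon the trial if the norm of the output would exceed $3\rho/4$. The first completed trial has $\|d\|\le(\frac34+\varepsilon)\rho$. If $\theta<1$, the preceding failure shows $2\|d\|\ge(\frac34-\varepsilon)\rho$. Thus (3) holds, and the number of trials is bounded in terms of $\kappa$ and $M$.

Seeds and loop counters take a number of bits independent of $n$. For large $n$ the total memory is $n(M-M_0+O(1))$, which is at most $nM$ for a suitable universal $M_0$.

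The computation in a round takes at most $T_0(\kappa,M)$ iterations. Pad it to exactly that length so that the server knows when transmission starts. For $R\le R_0=1/T_0$, a round takes $O(1/R)$ iterations. Lemma 2 now gives
$$
E_{\rm mem}\gtrsim R\beta\gtrsim R\min\{1,2^M/\sqrt\kappa\}.
$$
Theorem 3 gives the matching upper bound. ∎
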